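# CONTACT SHAPE OPTIMIZATION BY A CHANGE OF VARIABLES IN A BOUNDARY LAYER

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a short proof of Haslinger's existence theorem for optimal shapes of a plane elastic body in unilateral contact with given friction. The admissible contact boundaries are uniformly Lipschitz graphs, and the cost and constraints are lower semicontinuous functionals of the shape and the contact stress. An explicit change of variables confines the difference between two nearby problems to a thin boundary layer. One monotonicity inequality then shows that the contact stress depends continuously on the shape, even in norm. The same device gives subsequential convergence of discrete optimal shapes when there are no state constraints and the meshes are regular and fit the boundary conditions.

*Keywords:* shape optimization, Signorini problem, given friction, reciprocal variational formulation, domain perturbation

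*MSC 2020:* 49Q10, 49J40, 74M15, 65N30

## Introduction

The contact surface of an elastic body is often designed with the contact stress in mind. The reciprocal variational formulation, whose unknown is this stress, is then the natural state problem. Haslinger [8] studied shape optimization in this form. His basic result, [8, Theorem 2.1], says that an optimal shape exists if the functionals are lower semicontinuous and the constraints can be satisfied.

The admissible shapes form a compact set, so the whole difficulty is the continuity of the contact stress with respect to the shape. In [8] it is deduced from the continuity of the displacement, which is quoted from the monograph [9]. That method, whose steps can be followed in the proof of [8, Lemma 3.1], starts from a uniform Korn inequality and then requires:

(a) uniformly bounded extensions of the displacements, and a weakly convergent subsequence;

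(b) a proof that the limit satisfies the unilateral condition on the limit boundary;

(c) an approximation of every admissible displacement of the limit body by admissible displacements of the varying bodies;

(d) a passage to the limit in the variational inequality, followed by another one for the contact stress.

Our existence proof needs none of (a)–(d). We transfer the problems to one rectangle and subtract them. The standard parametrizations are unsuitable for this, because uniform convergence of the boundaries does not make their Jacobians converge. However, the boundary conditions only involve the *boundary values* of a parametrization. We therefore use a map which agrees with the parametrization of the perturbed body on the boundary, and with that of the limit body outside a thin layer. It is given by the truncation formula (2.1). The two problems then have the same space and the same multipliers, and their coefficients differ only on a set of small measure. As a by-product, the weak convergence of stresses obtained in [8] becomes convergence in norm.

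Bi-Lipschitz maps which differ from the identity only on a small set are a known tool for linear elliptic problems. They were used by Burenkov and Lamberti [4] and by Barbatis, Burenkov and Lamberti [2]. The energy estimates of Arrieta and Barbatis [1] are the closest to ours. What we add is the prescription of the boundary values by (2.1), which lets the unilateral condition, the friction and the moving clamped part be treated together. The comparison of two variational inequalities by monotonicity is classical [12].

Section 1 sets up the state problem. It includes a proof of the known uniform Korn inequality, so that no result on varying domains is taken on trust. Section 2 proves the existence theorem. The remaining sections are supplements, not needed for that proof. Section 3 applies the same change of variables to the convergence theorem of [8], for problems without state constraints and meshes fitting the boundary conditions. Section 4 recovers the sensitivity theorem of [8] for the frictionless discrete problem by a standard argument.

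## 1. The contact problem in reciprocal form

Let $\hat\Omega=(a,b)\times(0,\gamma)$ and $\hat\Gamma=(a,b)\times\{0\}$. The rest of $\partial\hat\Omega$ is divided into a non-empty, relatively open part $\hat\Gamma_u$ and a part $\hat\Gamma_P$. Given $0<C_0<\gamma$ and $C_1>0$, let $\mathscr U_{ad}$ consist of the Lipschitz functions $\alpha$ on $[a,b]$ with
$$0\le\alpha\le C_0,\qquad |\alpha'|\le C_1\ \text{ a.e.}$$
As in [8, Section 1], they are also required to vanish at any end point of $\hat\Gamma$ lying in the closure of $\hat\Gamma_u$. The set $\mathscr U_{ad}$ is compact in $C([a,b])$. Put
$$F_\alpha(x)=(x_1,f_\alpha(x)),\qquad f_\alpha(x)=x_2+(1-x_2/\gamma)\,\alpha(x_1).$$
Then
$$\partial_2f_\alpha\ge2\kappa,\qquad\text{where }\kappa=\tfrac12(1-C_0/\gamma)>0,\tag{1.1}$$
and the maps $F_\alpha$ are uniformly bi-Lipschitz. The images of $\hat\Omega,\hat\Gamma,\hat\Gamma_u,\hat\Gamma_P$ under $F_\alpha$ are denoted by $\Omega(\alpha),\Gamma(\alpha),\Gamma_u(\alpha),\Gamma_P(\alpha)$. We write $\|\cdot\|_{k,D}$ for the norm of $H^k(D)$. The positive constants $c,m$ never depend on the design.

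Let
$$V=\{v\in H^1(\hat\Omega)\mid v=0\text{ on }\hat\Gamma_u\},\qquad \mathbb V=V\times V,\qquad \mathbb V(\alpha)=\{v\mid v\circ F_\alpha\in\mathbb V\}.$$
The norms of $\mathbb V$ and $\mathbb V'$ are $\|\cdot\|$ and $\|\cdot\|_*$. Let $H^{1/2}(\hat\Gamma)$ be the space of traces of $V$ on $\hat\Gamma$, with the quotient norm, and let $H^{-1/2}(\hat\Gamma)$ be its dual. Acting through traces, $\mathbb H^{-1/2}(\hat\Gamma)=H^{-1/2}(\hat\Gamma)^2$ is a closed subspace of $\mathbb V'$. Its elements act on $\mathbb V(\alpha)$ by
$$\langle\eta,v\rangle_\alpha=\langle\eta,v\circ F_\alpha\rangle .$$

The elastic form and the load are
$$\mathfrak a_\alpha(u,v)=\int_{\Omega(\alpha)}c_{ijkl}\,\varepsilon_{ij}(u)\varepsilon_{kl}(v)\,dx,\qquad L_\alpha(v)=\int_{\Omega(\alpha)}F\cdot v\,dx+\int_{\Gamma_P(\alpha)}P\cdot v\,ds .$$
Here $\varepsilon(v)$ is the symmetric gradient, $F\in L^2(\hat\Omega)^2$ and $P\in L^2(\partial\hat\Omega)^2$. The coefficients $c_{ijkl}=c_{jikl}=c_{klij}\in L^\infty(\hat\Omega)$ are uniformly positive definite on symmetric matrices.

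Uniform Korn inequalities are well known (see [10]) and are also used in [8]. The following proof is the argument of Kondratiev and Oleinik [11].

**Lemma 1.1.** *For all $\alpha\in\mathscr U_{ad}$ and $v\in\mathbb V(\alpha)$ one has $\|v\|_{1,\Omega(\alpha)}\le c\|\varepsilon(v)\|_{0,\Omega(\alpha)}$.*

*Proof.* All norms are taken over $\Omega=\Omega(\alpha)$. Put $e=\|\varepsilon(v)\|_0$ and $\varrho=\operatorname{dist}(\cdot,\partial\Omega)$. The weighted Poincaré inequality
$$\inf_{t\in\mathbb R}\|\phi-t\|_0\le c\|\varrho\nabla\phi\|_0,\qquad\phi\in L^2\cap H^1_{loc},\tag{1.2}$$
holds on the rectangle [3]. The map $F_\alpha$ carries it, and the trace inequality, to $\Omega$ with uniform constants.

Let $w\in H^1_0(\Omega)^2$ solve $\Delta w=\Delta v=2\operatorname{div}\varepsilon(v)-\nabla\operatorname{tr}\varepsilon(v)$. Then $\|\nabla w\|_0\le ce$ and $q=v-w$ is harmonic. Caccioppoli's inequality for the harmonic functions $\varepsilon_{ij}(q)$ gives $\|\varrho\nabla\varepsilon(q)\|_0\le2\|\varepsilon(q)\|_0\le ce$. Since
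$$\partial_j\partial_kq_i=\partial_j\varepsilon_{ik}(q)+\partial_k\varepsilon_{ij}(q)-\partial_i\varepsilon_{jk}(q),$$
(1.2) yields a constant matrix $R$ with $\|\nabla v-R\|_0\le ce$. The symmetric part of $\nabla v$ has norm $e$, so $R$ may be replaced by its skew part. By (1.2) again, $\|v-p\|_1\le ce$ for some infinitesimal rigid displacement $p$.

Thus $\|p\|_{L^2(\Gamma_u(\alpha))}\le ce$. The set $\Gamma_u(\alpha)$ contains a straight segment whose length is bounded below independently of $\alpha$, and the $L^2$-norm on such a segment controls the three coefficients of $p$. Hence $\|p\|_1\le ce$. □

Let $g\in L^2(\hat\Gamma)$, $g>0$ a.e., be the friction bound, and set
$$\mathbf\Lambda=\{\mu\in L^2(\hat\Gamma)\times H^{-1/2}(\hat\Gamma)\mid|\mu_1|\le1,\ \mu_2\ge0\},$$
$$\mu_g=(g\mu_1,\mu_2),\qquad\mathscr C=\{\mu_g\mid\mu\in\mathbf\Lambda\}.$$
The set $\mathscr C$ is convex and closed in $\mathbb V'$, being the product of a weakly compact convex set and a closed convex cone. It does not depend on $\alpha$. With $G_\alpha\colon\mathbb V(\alpha)'\to\mathbb V(\alpha)$ denoting Green's operator of $\mathfrak a_\alpha$, the *reciprocal formulation* is
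$$\text{minimize}\quad\tfrac12\langle\mu_g,G_\alpha\mu_g\rangle_\alpha+\langle\mu_g,G_\alpha L_\alpha\rangle_\alpha+\langle\mu_2,\alpha\rangle\quad\text{over }\mu\in\mathbf\Lambda.\tag{$\mathscr R(\alpha)$}$$

The last term is well defined, since $\alpha$ is the trace of
$$\zeta_\alpha(x)=(\alpha(x_1)-Nx_2)^+\in V\tag{1.3}$$
for a large $N$ independent of $\alpha$. Indeed, on each side of the rectangle meeting $\hat\Gamma_u$, either $x_2$ is bounded away from zero on $\hat\Gamma_u$, or $\alpha(x_1)=0$ for all admissible $\alpha$.

The quadratic term in $(\mathscr R(\alpha))$ is the square of an equivalent Hilbert norm of $\mu_g$. Hence there is a unique minimizer $\lambda=\lambda(\alpha)$. In terms of the displacement $u(\alpha)=G_\alpha(L_\alpha+\lambda_g)$, its optimality condition reads
$$\begin{aligned}&\mathfrak a_\alpha(u(\alpha),v)=L_\alpha(v)+\langle\lambda_g,v\rangle_\alpha&&\forall v\in\mathbb V(\alpha),\\&\langle\eta-\lambda_g,u(\alpha)\rangle_\alpha+\langle\eta_2-\lambda_2,\alpha\rangle\ge0&&\forall\eta\in\mathscr C.\end{aligned}\tag{1.4}$$

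## 2. Existence of an optimal shape

Given functionals $E_0,\dots,E_s\colon\mathscr U_{ad}\times\mathbf\Lambda\to\mathbb R$, consider the problem
$$\text{minimize }E_0(\alpha,\lambda(\alpha))\quad\text{over }\alpha\in\mathscr U_{ad}\text{ with }E_j(\alpha,\lambda(\alpha))\le0,\ \ j=1,\dots,s.\tag{$\mathbb P$}$$
We keep the notion of convergence and the hypothesis of [8]. The symbol $\rightrightarrows$ denotes uniform convergence.

**Definition 2.1.** Let $\alpha_n\rightrightarrows\alpha$ in $\mathscr U_{ad}$. Then $\lambda(\alpha_n)\rightharpoonup\lambda$ means that
$$\langle\lambda_g(\alpha_n),\psi\rangle_{\alpha_n}\to\langle\lambda_g,\psi\rangle_\alpha$$
for every $\psi\in H^1(\hat\Omega)^2$ vanishing near the closure of $\Gamma_u(\alpha)$. (Such a $\psi$ belongs to $\mathbb V(\alpha_n)$ for large $n$.)

The hypothesis is that, for $j=0,\dots,s$,
$$\alpha_n\rightrightarrows\alpha,\quad\lambda(\alpha_n)\rightharpoonup\lambda(\alpha)\quad\Longrightarrow\quad\liminf_{n\to\infty}E_j(\alpha_n,\lambda(\alpha_n))\ge E_j(\alpha,\lambda(\alpha)).\tag{$\mathbb A$}$$

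**Theorem 2.1** ([8, Theorem 2.1]). *If $(\mathbb A)$ holds and some $\alpha\in\mathscr U_{ad}$ satisfies the constraints, then $(\mathbb P)$ has a solution.*

The theorem follows at once from the next lemma.

**Lemma 2.1.** *If $\alpha_n\rightrightarrows\alpha$ in $\mathscr U_{ad}$, then $\|\lambda_g(\alpha_n)-\lambda_g(\alpha)\|_*\to0$, and $\lambda(\alpha_n)\rightharpoonup\lambda(\alpha)$ in the sense of Definition 2.1.*

*Proof.* (i) *The change of variables.* Let
$$d=\operatorname{dist}(\cdot,\partial\hat\Omega),\qquad\delta_n=\max|\alpha_n-\alpha|,\qquad S_n=\{x\in\hat\Omega\mid\kappa d(x)\le\delta_n\},$$
so that $|S_n|\le c\delta_n$. For functions $p,q$ on the closed rectangle define
$$[p,q]=\max\bigl\{q-\kappa d,\ \min\{p,\ q+\kappa d\}\bigr\}.\tag{2.1}$$
This function equals $q$ on $\partial\hat\Omega$, and equals $p$ wherever $|p-q|\le\kappa d$. Put
$$\Phi=F_\alpha,\qquad\Phi_n=\bigl(x_1,[f_\alpha,f_{\alpha_n}]\bigr),\qquad z=(0,\zeta_\alpha),\qquad z_n=\bigl(0,[\zeta_\alpha,\zeta_{\alpha_n}]\bigr).$$
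Since $|f_\alpha-f_{\alpha_n}|\le\delta_n$ and $|\zeta_\alpha-\zeta_{\alpha_n}|\le\delta_n$, we have
$$\Phi_n=F_{\alpha_n}\ \text{ on }\partial\hat\Omega,\qquad\Phi_n=\Phi\ \text{ and }\ z_n=z\ \text{ in }\hat\Omega\setminus S_n.\tag{2.2}$$

The functions $f_\alpha$ and $f_{\alpha_n}\pm\kappa d$ are uniformly Lipschitz, and by (1.1) they increase in $x_2$ at a rate of at least $\kappa$. Maxima and minima preserve both properties. Hence $\Phi_n$ maps each segment $\{x_1\}\times[0,\gamma]$ onto $\{x_1\}\times[\alpha_n(x_1),\gamma]$, and it is a bi-Lipschitz map of $\hat\Omega$ onto $\Omega(\alpha_n)$, uniformly in $n$. In particular, $T_n=\Phi_n(S_n)\cup\Phi(S_n)$ has measure at most $c\delta_n$.

The functions $z_n$ belong to $\mathbb V$, equal $(0,\alpha_n)$ on $\hat\Gamma$, and are uniformly bounded together with their gradients. So (2.2) gives $\|z_n-z\|\le c|S_n|^{1/2}\to0$.

(ii) *The problems on the rectangle.* Define $A_n\colon\mathbb V\to\mathbb V'$ and $\ell_n\in\mathbb V'$ by
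$$\langle A_nv,w\rangle=\mathfrak a_{\alpha_n}(v\circ\Phi_n^{-1},w\circ\Phi_n^{-1}),\qquad\langle\ell_n,v\rangle=L_{\alpha_n}(v\circ\Phi_n^{-1}).$$
By (i) and Lemma 1.1,
$$\|A_nv\|_*\le c\|v\|,\qquad\langle A_nv,v\rangle\ge m\|v\|^2.\tag{2.3}$$
Put $u_n=u(\alpha_n)\circ\Phi_n$ and $\nu_n=\lambda_g(\alpha_n)$. As $\Phi_n$ and $F_{\alpha_n}$ have the same boundary values, $\langle\eta,v\rangle_{\alpha_n}=\langle\eta,v\circ\Phi_n\rangle$. Thus (1.4) becomes
$$A_nu_n=\ell_n+\nu_n,\qquad\langle\eta-\nu_n,u_n+z_n\rangle\ge0\quad\forall\eta\in\mathscr C.\tag{2.4}$$
Define $A,\ell,u,\nu$ in the same way from $\alpha$ and $\Phi$. They satisfy (2.4) with the index omitted.

Consider the residual
$$r_n=A_nu-\ell_n-\nu=(A_n-A)u-(\ell_n-\ell).$$
Written as integrals over $\hat\Omega$, the forms of $A_n$ and $A$ have uniformly bounded coefficients. By (2.2), these coefficients and the body force densities agree outside $S_n$. Therefore
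$$\|r_n\|_*\le c\bigl(\|\nabla u\|_{0,S_n}+\|F\|_{0,T_n}+\|P_{\alpha_n}-P_\alpha\|_{0,\hat\Gamma_P}\bigr),\tag{2.5}$$
where $P_\beta=P$ on the top side and $P_\beta=(1-\beta/\gamma)\,P\circ F_\beta$ on the vertical sides. The first two terms tend to zero because $u$ and $F$ are fixed and $|S_n|,|T_n|\to0$. The third does so by the continuity of translations and dilations in $L^2$, since $F_\beta$ is affine on each vertical side. Hence $r_n\to0$.

(iii) *Comparison.* Let $w_n=(u_n+z_n)-(u+z)$. Then
$$A_nw_n=\nu_n-\nu+\rho_n,\qquad\text{where }\rho_n=A_n(z_n-z)-r_n\to0\ \text{ in }\mathbb V'.\tag{2.6}$$
Take $\eta=\nu$ in (2.4) and $\eta=\nu_n$ in its counterpart for $\alpha$. Adding, we get $\langle\nu_n-\nu,w_n\rangle\le0$. Testing (2.6) with $w_n$ now gives $m\|w_n\|\le\|\rho_n\|_*$, and then (2.6) itself gives
$$\|\nu_n-\nu\|_*\le c\|\rho_n\|_*\to0 .$$

Finally, for $\psi$ as in Definition 2.1, (2.2) implies
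$$\|\psi\circ\Phi_n-\psi\circ\Phi\|\le c\|\psi\|_{1,T_n}\to0.\tag{2.7}$$
Consequently $\langle\nu_n,\psi\rangle_{\alpha_n}=\langle\nu_n,\psi\circ\Phi_n\rangle\to\langle\nu,\psi\circ\Phi\rangle=\langle\nu,\psi\rangle_\alpha$. □

*Proof of Theorem 2.1.* By Lemma 2.1 and $(\mathbb A)$, each function $\alpha\mapsto E_j(\alpha,\lambda(\alpha))$ is lower semicontinuous on the compact set $\mathscr U_{ad}$. The constraints therefore define a non-empty compact set, on which the cost attains its minimum. □

*Example 2.1.* By Lemma 2.1, any functional which is lower semicontinuous in $(\alpha,\lambda_g)$ for the *norm* topology of $C([a,b])\times\mathbb H^{-1/2}(\hat\Gamma)$ satisfies $(\mathbb A)$. The energy of the contact stress from [8, Example 2.2] equals $\frac12\langle\nu,A^{-1}\nu\rangle$, and it is even continuous in $\alpha$. Indeed, $A_n\to A$ pointwise by the argument for (2.5), so
$$A_n^{-1}\nu_n-A^{-1}\nu=A_n^{-1}\bigl(\nu_n-\nu+(A-A_n)A^{-1}\nu\bigr)\to0 .$$

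*Remark 2.1.* The proof applies to every closed subset of $\mathscr U_{ad}$, for instance one given by a volume constraint.

The condition at the end points of $\hat\Gamma$ may also be replaced by the bare requirement that the designs belong to $H^{1/2}(\hat\Gamma)$. We only need liftings $z_n\to z$, that is, $\alpha_n\to\alpha$ in $H^{1/2}(\hat\Gamma)$. Write $\alpha_n-\alpha=p_n+k_n$ with $p_n$ affine and $k_n(a)=k_n(b)=0$. For large $n$, the lifting $\operatorname{sign}(k_n)(|k_n|-x_2)^+$ of $k_n$ lies in $V$, and it tends to zero there. The $p_n$ then lie in a fixed finite-dimensional subspace of $H^{1/2}(\hat\Gamma)$ and tend to zero uniformly, hence in norm.

## 3. Finite element approximation of $(\mathbb P)$

As in [8, Theorem 3.2], let $s=0$. Take two sequences of partitions $D_h,D_H$ of $[a,b]$, with $H=H(h)$, whose norms tend to zero. Let $\mathscr U^h_{ad}$ consist of the elements of $\mathscr U_{ad}$ which are piecewise linear on $D_h$. Let $\mathbf\Lambda_H$ consist of the elements of $\mathbf\Lambda$ which are piecewise constant on $D_H$.

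For $\alpha_h\in\mathscr U^h_{ad}$, let $\mathbb V_h(\alpha_h)\subset\mathbb V(\alpha_h)$ be the space of continuous piecewise linear fields on a triangulation of $\Omega(\alpha_h)$. The diameters of the triangles tend to zero with $h$, and their angles are bounded below uniformly. We also make explicit the usual requirement that the meshes fit the boundary conditions: $\hat\Gamma_u$ consists of finitely many segments, and the closure of $\Gamma_u(\alpha_h)$ is a union of edges.

The discrete stress $\lambda_H(\alpha_h)$ solves $(\mathscr R(\alpha_h))$ with $\mathbf\Lambda$ replaced by $\mathbf\Lambda_H$, and $G_{\alpha_h}$ by its Galerkin approximation in $\mathbb V_h(\alpha_h)$. It exists and is unique under the stability condition of [8], which we assume: if $\mu$ is piecewise constant on $D_H$ and $\mu_g$ annihilates $\mathbb V_h(\alpha_h)$, then $\mu=0$. Given functionals $E_0^h$, the discrete design problem is
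$$\text{minimize }E^h_0(\alpha_h,\lambda_H(\alpha_h))\quad\text{over }\alpha_h\in\mathscr U^h_{ad}.\tag{$\mathbb P_h$}$$

**Definition 3.1.** Let $\alpha_h\rightrightarrows\alpha$. Then $\lambda_H(\alpha_h)\rightharpoonup\lambda$ means that $\langle(\lambda_H(\alpha_h))_g,\psi_h\rangle_{\alpha_h}\to\langle\lambda_g,\psi\rangle_\alpha$ whenever $\psi$ is as in Definition 2.1, $\psi_h\in\mathbb V_h(\alpha_h)$ and $\|\psi_h-\psi\|_{1,\Omega(\alpha_h)}\to0$.

The consistency hypothesis of [8] is
$$\alpha_h\rightrightarrows\alpha,\quad\lambda_H(\alpha_h)\rightharpoonup\lambda(\alpha)\quad\Longrightarrow\quad E_0^h(\alpha_h,\lambda_H(\alpha_h))\to E_0(\alpha,\lambda(\alpha)).\tag{$\mathbb B$}$$

**Theorem 3.1** ([8, Theorem 3.2]). *In the setting of this section, assume $(\mathbb B)$ and let $\alpha_h^*$ solve $(\mathbb P_h)$. Then a subsequence converges uniformly to a solution $\alpha^*$ of $(\mathbb P)$, and along it $\lambda_H(\alpha_h^*)\rightharpoonup\lambda(\alpha^*)$.*

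We first prove the discrete analogue of Lemma 2.1.

**Lemma 3.1.** *In the same setting, if $\alpha_h\in\mathscr U^h_{ad}$ and $\alpha_h\rightrightarrows\alpha$, then $\lambda_H(\alpha_h)\rightharpoonup\lambda(\alpha)$.*

*Proof.* Take $u,\nu,z,\Phi$ and $\Phi_h,z_h,A_h,\ell_h,r_h$ from the proof of Lemma 2.1, with $\alpha_h$ in place of $\alpha_n$. Put
$$\mathbb W_h=\{v\circ\Phi_h\mid v\in\mathbb V_h(\alpha_h)\},\qquad\mathscr C_H=\{\mu_g\mid\mu\in\mathbf\Lambda_H\}\subset\mathscr C.$$
Let $\nu_h=(\lambda_H(\alpha_h))_g$, and let $u_h\in\mathbb W_h$ be the *discrete* displacement composed with $\Phi_h$. The optimality condition is
$$\langle A_hu_h-\ell_h-\nu_h,v\rangle=0\quad\forall v\in\mathbb W_h,\qquad\langle\eta-\nu_h,u_h+z_h\rangle\ge0\quad\forall\eta\in\mathscr C_H.\tag{3.1}$$
Write $j(v)=\int_{\hat\Gamma}g|v_1|\,dx_1$ and $\mathbb V_+=\{v\in\mathbb V\mid v_2\ge0\text{ on }\hat\Gamma\}$. The infimum of $\langle\cdot,v\rangle$ over $\mathscr C$ is $-j(v)$ if $v\in\mathbb V_+$, and $-\infty$ otherwise. Hence $y=u+z$ satisfies
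$$y\in\mathbb V_+,\qquad\langle\nu,y\rangle+j(y)=0.\tag{3.2}$$

(i) *There are $\eta_h\in\mathscr C_H$ with $\eta_h\to\nu$.* A trace which pairs non-negatively with all non-negative $L^2$-functions is non-negative. By the separation theorem, these functions are therefore dense in the positive cone of $H^{-1/2}(\hat\Gamma)$. Next, for $\mu\in\mathbf\Lambda\cap L^2(\hat\Gamma)^2$, the averages $\mu^H$ over the intervals of $D_H$ belong to $\mathbf\Lambda_H$ and converge to $\mu$ in $L^2$. Since $|\mu_1^H|\le1$, also $g\mu_1^H\to g\mu_1$ in $L^2$. Thus $\operatorname{dist}(\nu,\mathscr C_H)\to0$.

(ii) *There are $v_h\in\mathbb W_h$ with $v_h+z_h\in\mathbb V_+$ and $v_h\to u$.* We use a classical fact [5]: if $\Sigma$ is a finite union of segments of $\partial\hat\Omega$, the Lipschitz functions vanishing on $\Sigma$ are dense among the $H^1(\hat\Omega)$-functions vanishing there. Apply it to $y_1$ and $y_2^+$ with $\Sigma=\hat\Gamma_u$, taking positive parts of the approximations of $y_2^+$. Apply it to $y_2^-$ with $\Sigma=\hat\Gamma_u\cup\hat\Gamma$. It follows that $y$ is a limit of Lipschitz fields $\bar y\in\mathbb V_+$.

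Fix such a $\bar y$. With $I_h$ denoting nodal interpolation, put
$$\varphi=(\bar y-z)\circ\Phi^{-1},\qquad\varphi_h=(\bar y-z_h)\circ\Phi_h^{-1},\qquad\bar v_h=(I_h\varphi_h)\circ\Phi_h\in\mathbb W_h .$$
Then $\bar v_h+z_h\in\mathbb V_+$, because $\alpha_h$ is affine along each edge in $\Gamma(\alpha_h)$. By the angle condition, the $\bar v_h$ and their gradients are uniformly bounded.

Almost every $\xi\in\Omega(\alpha)$ is a point of differentiability of $\varphi$ and lies on no edge of any of the meshes. By (2.2), for small $h$ we have $\varphi_h=\varphi$ and $\Phi_h^{-1}=\Phi^{-1}$ in a fixed neighbourhood of $\xi$. On the triangle $T$ containing $\xi$, the field $\varphi$ differs from its first-order Taylor polynomial at $\xi$ by $o(\operatorname{diam}T)$. So $I_h\varphi_h(\xi)\to\varphi(\xi)$ and $\nabla I_h\varphi_h(\xi)\to\nabla\varphi(\xi)$. Dominated convergence gives $\bar v_h\to\bar y-z$ in $\mathbb V$. Letting $\bar y\to y$, we obtain $\operatorname{dist}\bigl(u,\mathbb W_h\cap(\mathbb V_+-z_h)\bigr)\to0$.

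(iii) *Comparison*, in the manner of Falk [6]. Let $e_h=u_h-v_h$ and $y_h=v_h+z_h\to y$. By (2.3) and (3.1),
$$m\|e_h\|^2\le\langle A_h(u-v_h)-r_h,e_h\rangle+\langle\nu_h-\nu,e_h\rangle .$$
The inequality in (3.1) and $\langle\nu_h,y_h\rangle\ge-j(y_h)$ give
$$\langle\nu_h-\nu,e_h\rangle\le\langle\eta_h-\nu,e_h+y_h\rangle+\langle\nu,y_h\rangle+j(y_h).$$
In view of (3.2), $\|e_h\|^2\le o(1)(1+\|e_h\|)$. Hence $u_h\to u$, and
$$A_hu_h-\ell_h=\nu+r_h+A_h(u_h-u)\to\nu\quad\text{in }\mathbb V'.$$
For $\psi_h,\psi$ as in Definition 3.1, (2.7) shows that $\psi_h\circ\Phi_h\to\psi\circ\Phi$ in $\mathbb V$. Therefore
$$\langle\nu_h,\psi_h\rangle_{\alpha_h}=\langle A_hu_h-\ell_h,\psi_h\circ\Phi_h\rangle\to\langle\nu,\psi\rangle_\alpha.\qquad\square$$

*Proof of Theorem 3.1.* Choose a subsequence with $\alpha_h^*\rightrightarrows\alpha^*\in\mathscr U_{ad}$. For any $\alpha\in\mathscr U_{ad}$, the piecewise linear interpolants $\alpha_h$ belong to $\mathscr U^h_{ad}$ and converge uniformly to $\alpha$. Lemma 3.1 and $(\mathbb B)$ apply to both sequences. The optimality of $\alpha_h^*$ thus gives $E_0(\alpha^*,\lambda(\alpha^*))\le E_0(\alpha,\lambda(\alpha))$ in the limit. □

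## 4. Directional derivatives of the discrete state

For completeness we derive the last theorem of [8] by the same kind of comparison. The idea is the standard linearization of complementarity problems (cf. Robinson [13] and Haraux [7]), and we claim no novelty here.

In this section $\alpha$ is the vector of nodal values of the design. The frictionless discrete state $(x,\lambda)$ solves
$$\mathsf Ax=\mathsf F+\mathsf B^T\lambda,\qquad q=\mathsf B(x+J\alpha),\qquad\lambda\ge0,\quad q\ge0,\quad(\lambda,q)=0.\tag{4.1}$$
The fixed matrix $J$ places the design values at the contact nodes. As in [8], $\mathsf A,\mathsf B,\mathsf F$ are $C^1$ functions of $\alpha$ near the admissible set. On that set, $\mathsf A$ is symmetric positive definite and $\mathsf B^T$ is injective.

Fix an admissible $\alpha$ and any direction $\beta$. Let a dot denote the derivative of the data in this direction, and put $p=-\dot{\mathsf B}(x+J\alpha)-\mathsf BJ\beta$. Consider the quadratic program
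$$\begin{aligned}&\text{minimize}\quad\tfrac12(\mathsf Av,v)-(\dot{\mathsf F}+\dot{\mathsf B}^T\lambda-\dot{\mathsf A}x,v)\\&\text{subject to}\quad(\mathsf Bv-p)_i=0\ \text{ if }\lambda_i>0,\qquad(\mathsf Bv-p)_i\ge0\ \text{ if }\lambda_i=q_i=0.\end{aligned}\tag{4.2}$$
Since $\mathsf B$ is onto, it has a unique solution $x'$ and a unique multiplier $\lambda'$, which we complete by $\lambda_i'=0$ where $q_i>0$.

**Theorem 4.1** ([8, Theorem 4.1]). *Under these assumptions, the solution of (4.1) has the directional derivative $(x',\lambda')$ at $\alpha$ in the direction $\beta$.*

*Proof.* Let the index $t$ refer to $\alpha+t\beta$, and put $q'=\mathsf Bx'-p$. By the optimality conditions of (4.2), the vectors $\lambda+t\lambda'$ and $q+tq'$ are non-negative and orthogonal for small $t>0$. So are $\lambda_t$ and $q_t$. With $\theta=\lambda_t-\lambda-t\lambda'$ and $\xi=x_t-x-tx'$, it follows that
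$$(\theta,\ q_t-q-tq')\le0 .$$
Expanding the data and using the stationarity equation of (4.2), we get
$$\mathsf A_t\xi=\mathsf B_t^T\theta+o(t),\qquad q_t-q-tq'=\mathsf B_t\xi+o(t).$$
Hence $(\mathsf B_t\mathsf A_t^{-1}\mathsf B_t^T\theta,\theta)\le o(t)|\theta|$. This matrix is uniformly positive definite for small $t$, so $\theta=o(t)$, and then $\xi=o(t)$. □
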